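# A Short Proof of Consistency for Decision-Focused Operating-Room Allocation over Compact Predictor Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent thesis [S] on operating-room (OR) planning shows that a demand predictor trained on the value of its allocations is asymptotically as good as the best predictor in its class. In a single-period, two-class instance, under realizability and strong concavity, it also shows that the learned allocations converge to the optimal ones. We give a short, self-contained proof of both theorems. As in the thesis, the data are i.i.d., the parameter set is compact, and the allocation depends continuously on the parameter.

Finite capacity makes the decision loss bounded. Markov's inequality then shows that every continuous error measure vanishing at the optimal parameters tends to zero along the learned parameters. Each conclusion of the two theorems is one choice of error measure. The proof uses no law of large numbers, parametric programming theorem, measurable selection, or curvature estimate. Under realizability and uniqueness of the optimal allocation, it also gives convergence of allocations in the multi-period model.

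# Chapter 1. Introduction

A hospital divides its OR time among specialties before it knows their demand. Decision-focused learning fits the demand forecast by asking how well the resulting allocations would have performed on past data. The basic statistical question is whether this procedure finds good allocations as the data accumulate.

## 1.1 Setting and Research Problem

The thesis [S] answers this question in its two theorems. In-class consistency [S, Theorem 4.1] says that the learned parameters approach the set of risk minimizers, and that their risk approaches the minimum. Decision consistency [S, Theorem 5.1] treats a single-period, two-class instance in which some predictor in the class induces optimal decisions. It says that the expected regret vanishes and, under strong concavity, that the allocations converge in mean square.

The proofs in [S] draw on several general theorems of stochastic programming and variational analysis. We ask how little is needed to prove both results in full.

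## 1.2 Contributions

First, we derive all four conclusions from one statement, Theorem 4.1. Beyond basic integration, its proof needs only bounded convergence, compactness, Markov's inequality, and the first Borel–Cantelli lemma. Table 1.1 shows what each step replaces.

**Table 1.1: The two proofs compared.**

| Step | In [S] | Here |
|---|---|---|
| Continuity of the loss | Cited parametric programming results | Remove the excess workload |
| Integrability | Envelope proportional to demand | Bound by total capacity |
| From sample to population | Cited uniform law of large numbers and cited convergence theorem for minimizers | Markov's inequality on a finite cover |
| From risk to regret | Interchange theorem for normal integrands and measurable selection | Subtract the value of the optimal predictor |
| From regret to decisions | Derivative formulas and a quadratic growth lemma | Theorem 4.1 with another error measure |

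Second, the shorter proof needs fewer hypotheses. We keep i.i.d. sampling, compactness, and continuity of the optimizer selection. Demand needs no moments or densities, and the predictor need only be continuous in its parameter. The probability of an error of any fixed size decays exponentially.

Third, for convergence of decisions we keep realizability but weaken strong concavity to uniqueness of the optimal allocation. Under these conditions the result holds for any horizon and any number of specialties. Decision consistency in that generality is left open in [S, Section 6.3 and Chapter 8].

# Chapter 2. Related Work

Two bodies of work are relevant. One supplies the problem, and the other supplies the tools.

## 2.1 Consistency of decision-focused learning

Training through a downstream objective is developed by Donti et al. (2017) and Elmachtoub and Grigas (2022), among others. The closest antecedent of [S, Theorem 4.1] is due to Dias Garcia et al. (2021). They prove consistency of forecasts trained through a linear program with uncertain right-hand side, using parametric programming and the sample-average theory of Shapiro et al. (2014). They allow stationary ergodic data, whereas our argument uses independence. Qi et al. (2021) prove convergence of both risks and decisions for predictors of a finitely supported distribution, with a regularized optimizer.

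## 2.2 Consistency of empirical minimizers

The textbook routes are a uniform law of large numbers (Jennrich, 1969) and the neighborhood argument of Wald (1949); see van der Vaart (1998, Section 5.2). Wald's is the simplest existing route to [S, Theorem 4.1] that we know. It takes continuity of the loss as an input and invokes the strong law of large numbers for an integrable envelope.

We borrow Wald's neighborhoods and replace the strong law by the exponential-moment device of Chernoff (1952). That combination is classical in likelihood theory (see Bahadur, 1960). Exponential bounds for stochastic programs appear in Kaniovski et al. (1995) and Dai et al. (2000). Lipschitz dependence of a linear program on its right-hand side is also classical (Hoffman, 1952), as is the use of uniqueness to identify a limit.

We claim none of these devices as new. The simplification comes from two observations about this problem. The loss is bounded and continuous for elementary reasons, so no law of large numbers is needed. Also, decision consistency is an instance of the statement that gives in-class consistency, so it needs no separate analytic theory.

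# Chapter 3. The Model

## 3.1 Deterministic Setting

There are finitely many specialties $s$, surgeons $k$, demand classes $c$, and periods $t=1,\dots,T$. The surgeons of specialty $s$ form the set $\mathcal K_s$. An allocation is a point of

$$
\mathcal Y=\Big\{Y\ge0:\ \sum_sY_s^t\le B^t\ \text{ for all }t\Big\}.
$$

Given $Y$ and a demand vector $d\ge0$, a schedule is a vector $X\ge0$ satisfying

$$
\sum_cX_{kc}^t\le a_k^t,\qquad
\sum_{k\in\mathcal K_s}\sum_cX_{kc}^t\le mY_s^t,\qquad
\sum_tX_{kc}^t\le d_{kc}.
\tag{3.1}
$$

Here the room capacities $B^t$, surgeon capacities $a_k^t$, and block length $m$ are nonnegative constants.

A unit of work earns $r_{kc}$ when served and costs $\beta_{kc}$ per period of backlog. We let these coefficients depend on both indices in order to cover every version of the model in [S]. Serving a unit in period $t$ is therefore worth $\nu_{kc}^t=r_{kc}+(T-t+1)\beta_{kc}$, and the second-stage value is

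$$
P(Y,d)=v(Y,d)-T\sum_{k,c}\beta_{kc}d_{kc},
\qquad
v(Y,d):=\max_{X\ge0,\ (3.1)}\ \sum_{t,k,c}\nu_{kc}^tX_{kc}^t .
\tag{3.2}
$$

Since $P-v$ does not depend on $Y$, allocations can be compared using $v$.

## 3.2 Stochastic Setting

The hospital observes a covariate $W\in\mathcal W\subseteq\mathbb R^p$, chooses an allocation, and then faces random demand $D\ge0$. The training data $Z_n=(W_n,D_n)$, $n\ge1$, are independent copies of $Z=(W,D)$. The law of $Z$ is arbitrary. We write $\mathbb E_W$ for expectation over a fresh covariate with the training data held fixed.

# Chapter 4. Methodology: Consistency from Markov's Inequality

## 4.1 Decision loss and risk

A predictor $h_\theta$, $\theta\in\Theta$, maps covariates to demand vectors. A fixed map $Y^*$ sends each forecast to an allocation in $\mathcal Y$. In [S], $Y^*(\hat d)$ is a selected maximizer of $P(\cdot,\hat d)$, but our proofs do not use this optimality. Put $Y_\theta(w)=Y^*(h_\theta(w))$. The decision loss is

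$$
\ell_\theta(w,d)=\max_{Y\in\mathcal Y}P(Y,d)-P(Y_\theta(w),d)
=\max_{Y\in\mathcal Y}v(Y,d)-v(Y_\theta(w),d).
\tag{4.1}
$$

The risk, the empirical risk, and the optimal parameter set are

$$
R(\theta)=\mathbb E\,\ell_\theta(Z),\qquad
\hat R_N(\theta)=\frac1N\sum_{n=1}^N\ell_\theta(Z_n),\qquad
\Theta^*=\operatorname*{argmin}_{\Theta}R .
$$

Throughout, $\hat\theta_N$ is any minimizer of $\hat R_N$.

## 4.2 The consistency guarantee

**Assumption 4.1 (Regularity).**

(a) $\Theta$ is a nonempty compact subset of a Euclidean space.

(b) $Y^*$ is continuous on $\{h_\theta(w):\theta\in\Theta,\ w\in\mathcal W\}$.

(c) $h_\theta(w)$ is measurable in $w$ and continuous in $\theta$.

This is [S, Assumption 4.1] with the uniform Lipschitz condition in (c) weakened to continuity.

**Lemma 4.1 (The loss is bounded and continuous).** *Let $\bar\nu=\max_{t,k,c}|\nu_{kc}^t|$ and $K=\bar\nu\, m\sum_tB^t$. The function $v$ is Lipschitz in $(Y,d)$, and $0\le v(Y,d)\le K$ for $Y\in\mathcal Y$. Under Assumption 4.1, $\ell_\theta(z)$ lies in $[0,K]$, is measurable in $z$, and is continuous in $\theta$.*

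By bounded convergence, $R$ is continuous. Hence both $R$ and $\hat R_N$ attain their minima on $\Theta$.

**Theorem 4.1 (In-class consistency).** *Let Assumption 4.1 hold, and let $G:\Theta\to[0,\infty)$ be continuous and zero on $\Theta^*$. For every $\varepsilon>0$ there are $J<\infty$ and $\rho\in(0,1)$ such that, for all $N$,*

$$
\mathbb P\big(\text{some minimizer }\theta\text{ of }\hat R_N\text{ has }G(\theta)\ge\varepsilon\big)\le J\rho^N .
\tag{4.2}
$$

*Consequently $G(\hat\theta_N)\to0$ almost surely. In particular, almost surely,*

$$
\operatorname{dist}(\hat\theta_N,\Theta^*)\to0
\qquad\text{and}\qquad
R(\hat\theta_N)\to\min_\Theta R .
\tag{4.3}
$$

Statement (4.3) is the full conclusion of [S, Theorem 4.1]. The proofs are in Appendix A.

# Chapter 5. Decision Consistency and the Two-Class Instance

## 5.1 Recovering the optimal allocation

Fix a set $\mathcal A\subseteq\mathcal Y$ of competing allocations that contains every $Y_\theta(w)$. One may always take $\mathcal A=\mathcal Y$. Using the conditional law of $D$ given $W=w$, define

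$$
\Phi_w(Y)=\mathbb E[v(Y,D)\mid W=w],\qquad
\operatorname{reg}_w(Y)=\sup_{\mathcal A}\Phi_w-\Phi_w(Y).
$$

The thesis defines $\Phi_w$ with $P$ in place of $v$. By (3.2), this changes neither the maximizers nor the regret.

**Assumption 5.1 (Decision-realizability).** There is $\theta^\circ\in\Theta$ such that $Y_{\theta^\circ}(w)$ maximizes $\Phi_w$ over $\mathcal A$ for almost every $w$.

**Theorem 5.1 (Decision consistency).** *Let Assumptions 4.1 and 5.1 hold. Then, almost surely,*

$$
\mathbb E_W\big[\operatorname{reg}_W(Y_{\hat\theta_N}(W))\big]
=R(\hat\theta_N)-\min_\Theta R\ \to\ 0 .
\tag{5.1}
$$

*If also $\Phi_w$ has a unique maximizer $y^*(w)$ in $\mathcal A$ for almost every $w$, then, almost surely,*

$$
\mathbb E_W\big\|Y_{\hat\theta_N}(W)-y^*(W)\big\|_1^2\ \to\ 0 .
\tag{5.2}
$$

## 5.2 Specialization to two classes

Take two specialties, each with one surgeon and one class, with coefficients $r_s,\beta_s$. Set $m=1$ and $B^t=a_k^t=M$, so that the surgeon constraints are redundant. For $q\in[0,TM]$, let $Y(q)$ give the earliest $q$ units of capacity to specialty 1:

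$$
Y_1^t(q)=\min\{M,(q-(t-1)M)^+\},\qquad Y_2^t(q)=M-Y_1^t(q).
$$

The allocation rule of [S] is $Y^*(\hat d)=Y(q(\hat d))$, where

$$
q(\hat d)=
\begin{cases}
\min\{\hat d_1,M\}, & T=1,\\[2pt]
\min\big\{\max\{M\lfloor\bar t\rfloor,(TM-\hat d_2)^+\},\ \hat d_1,\ TM\big\}, & T\ge2.
\end{cases}
\tag{5.3}
$$

For $T=1$, specialty 1 is the one with the larger $r_s+\beta_s$. For $T\ge2$, one assumes $\beta_1>\beta_2>0$ and sets $\bar t=T+1+(r_1-r_2)/(\beta_1-\beta_2)$.

Let $\mathcal A=\{Y(q):0\le q\le TM\}$ and $q_\theta(w)=q(h_\theta(w))$. We regard $\Phi_w$ and $\operatorname{reg}_w$ as functions of $q$.

**Corollary 5.1 (Two classes, any horizon).** *In this instance, let Assumptions 4.1(a), 4.1(c), and 5.1 hold. Then, almost surely,*

$$
\mathbb E_W\big[\operatorname{reg}_W(q_{\hat\theta_N}(W))\big]\to0 .
$$

*If also $\Phi_w$ has a unique maximizer $q^*(w)$ for almost every $w$, then, almost surely,*

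$$
\mathbb E_W\big[(q_{\hat\theta_N}(W)-q^*(W))^2\big]\to0 .
$$

*Uniqueness holds in particular when $T=1$ and $-\Phi_w''\ge\lambda>0$ on $[0,M]$.*

At $T=1$, Assumption 5.1 is [S, Assumption 5.3], and the last condition is [S, Assumption 5.4]. The corollary therefore contains [S, Theorem 5.1], without its density and moment hypotheses. The proofs are in Appendix B.

*Remark 5.1 (Reading the original statement).* Two conventions of [S, Theorem 5.1] should be made explicit.

1. Assumption 4.1 is a standing hypothesis there. It is not repeated in the statement, but the proof uses it through [S, Theorem 4.1]. Some restriction on the class is necessary. If $W$ is atomless and all measurable predictors are allowed, a predictor can return $D_n$ at each $W_n$ and zero elsewhere. It then has zero empirical loss, yet it allocates nothing to specialty 1 at almost every covariate.

2. Chapter 5 of [S] also writes $R$ for the expected conditional regret, and this is the quantity that tends to zero. By (5.1), it differs from the hindsight risk of Chapter 4 by the constant $\min_\Theta R$. That constant is the cost of not knowing demand in advance, and it need not be zero.

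# Chapter 6. Conclusion

For i.i.d. data and a compact class of continuously parametrized allocation rules, both consistency theorems of [S] follow from the single estimate (4.2). Realizability turns excess risk into conditional regret. Strong concavity is needed only to make the optimal allocation unique.

The argument has limits. It gives no explicit values for $J$ and $\rho$, and hence no explicit rate for the regret. In the general model, continuity of the selection, realizability, and uniqueness are substantive hypotheses that must be checked in each application. The lower bounds in [S] for squared-loss training are separate results and are not treated here.

# References

[S] The source thesis, on decision-focused learning for multi-period OR-capacity allocation with a case study at an Ontario public hospital. The copy consulted carries no author or title.

Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* 22, 229–252.

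Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23, 493–507.

Dai, L., Chen, C.-H., and Birge, J. R. (2000). Convergence properties of two-stage stochastic programming. *Journal of Optimization Theory and Applications* 106, 489–509.

Dias Garcia, J., Street, A., Homem-de-Mello, T., and Muñoz, F. D. (2021). Application-driven learning: A closed-loop prediction and optimization approach applied to dynamic reserves and demand forecasting. arXiv:2102.13273.

Donti, P., Amos, B., and Kolter, J. Z. (2017). Task-based end-to-end model learning in stochastic optimization. *Advances in Neural Information Processing Systems* 30.

Elmachtoub, A. N., and Grigas, P. (2022). Smart "predict, then optimize". *Management Science* 68, 9–26.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49, 263–265.

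Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics* 40, 633–643.

Kaniovski, Y. M., King, A. J., and Wets, R. J.-B. (1995). Probabilistic bounds (via large deviations) for the solutions of stochastic programming problems. *Annals of Operations Research* 56, 189–208.

Qi, M., Grigas, P., and Shen, Z.-J. M. (2021). Integrated conditional estimation-optimization. arXiv:2110.12351.

Shapiro, A., Dentcheva, D., and Ruszczyński, A. (2014). *Lectures on Stochastic Programming: Modeling and Theory*, 2nd ed. SIAM.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* 20, 595–601.

# Appendix A. Proofs of Results in Chapter 4

**Proof of Lemma 4.1.** Each constraint in (3.1) bounds a sum of nonnegative variables by a nonnegative number. Lower one such number by $\delta$, keeping it nonnegative. The optimal value cannot rise. It falls by at most $\bar\nu\delta$, because removing a total of at most $\delta$ from the variables in that sum makes an old optimal schedule feasible again. Changing the right-hand sides one at a time gives

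$$
|v(Y,d)-v(Y',d')|\le\bar\nu\,\big(m\|Y-Y'\|_1+\|d-d'\|_1\big).
$$

For $Y\in\mathcal Y$, the zero schedule is feasible and no schedule serves more than $m\sum_tB^t$ units. Hence $0\le v\le K$.

It follows that $\max_{Y\in\mathcal Y}v(Y,d)$ is attained and is Lipschitz in $d$. By Assumption 4.1, $Y_\theta(w)$ is measurable in $w$ and continuous in $\theta$. The claims about $\ell_\theta$ now follow from (4.1). ∎

**Proof of Theorem 4.1.** Fix $\theta^*\in\Theta^*$ and put $g_\theta=\ell_\theta-\ell_{\theta^*}$, so that $|g_\theta|\le K$. The set $F=\{G\ge\varepsilon\}$ is compact and disjoint from $\Theta^*$. We may assume it is nonempty. By continuity, suprema and infima over parameters can be taken over countable dense subsets. This makes the functions below measurable, as well as the event $\{\min_F\hat R_N=\min_\Theta\hat R_N\}$ in (4.2).

Fix $\theta\in F$, so that $\mathbb E g_\theta(Z)>0$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, a small enough $\eta>0$ satisfies

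$$
\mathbb E\,e^{-\eta g_\theta(Z)}\le1-\eta\,\mathbb E g_\theta(Z)+\eta^2K^2<1 .
$$

For an open ball $U$ of $\Theta$ centered at $\theta$, set

$$
u(z)=\sup_{\theta'\in U}e^{-\eta g_{\theta'}(z)}\le e^{\eta K}.
$$

As the radius shrinks to zero, $u(z)\to e^{-\eta g_\theta(z)}$ for every $z$. By bounded convergence, we can choose $U$ with $\mathbb E u(Z)<1$.

If some $\theta'\in U$ minimizes $\hat R_N$, then $\sum_{n\le N}g_{\theta'}(Z_n)\le0$, and therefore $\prod_{n\le N}u(Z_n)\ge1$. By Markov's inequality and independence,

$$
\mathbb P\Big(\prod_{n\le N}u(Z_n)\ge1\Big)\le\big(\mathbb E u(Z)\big)^N .
$$

Finitely many such balls, say $J$, cover $F$. Let $\rho<1$ be the largest of their values $\mathbb E u(Z)$. A union bound gives (4.2).

This bound is summable in $N$. The Borel–Cantelli lemma, applied for $\varepsilon=1,\tfrac12,\tfrac13,\dots$, gives $G(\hat\theta_N)\to0$ almost surely. For (4.3), take $G=\operatorname{dist}(\cdot,\Theta^*)$ and $G=R-\min_\Theta R$. ∎

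# Appendix B. Proofs of Results in Chapter 5

**Proof of Theorem 5.1.** Fix $\theta\in\Theta$. By Assumption 5.1, for almost every $w$,

$$
0\le\operatorname{reg}_w(Y_\theta(w))=\Phi_w(Y_{\theta^\circ}(w))-\Phi_w(Y_\theta(w)).
$$

By (4.1), the right side is a version of $\mathbb E[\ell_\theta(Z)-\ell_{\theta^\circ}(Z)\mid W=w]$. Taking expectations gives

$$
0\le\mathbb E_W\big[\operatorname{reg}_W(Y_\theta(W))\big]=R(\theta)-R(\theta^\circ).
\tag{B.1}
$$

Thus $R(\theta^\circ)=\min_\Theta R$, and (5.1) follows from (4.3).

Now assume uniqueness, so that $y^*=Y_{\theta^\circ}$ almost everywhere. Put

$$
G(\theta)=\mathbb E_W\|Y_\theta(W)-Y_{\theta^\circ}(W)\|_1^2 .
$$

Since $\mathcal Y$ is bounded, $G$ is continuous by bounded convergence. If $\theta\in\Theta^*$, the nonnegative regret in (B.1) has mean zero. Then $Y_\theta(w)$ maximizes $\Phi_w$ over $\mathcal A$ for almost every $w$, and uniqueness gives $G(\theta)=0$. Theorem 4.1 applied to $G$ yields (5.2). ∎

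**Proof of Corollary 5.1.** The maps $q(\cdot)$ and $Y(\cdot)$ are built from affine functions by finitely many maxima and minima. They are therefore continuous, so Assumption 4.1(b) holds and Theorem 5.1 applies. The first conclusion is (5.1).

Since $\sum_tY_1^t(q)=q$, we have $|q-q'|\le\|Y(q)-Y(q')\|_1$. The second conclusion therefore follows from (5.2), with $y^*(w)=Y(q^*(w))$.

Finally, if $-\Phi_w''\ge\lambda>0$ on $[0,M]$, then $\Phi_w$ is strictly concave there and has a unique maximizer. ∎
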